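# Epidemic Control by a Budget-Constrained Stackelberg Mean Field Game on Arbitrary Time Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epidemics outlast the short horizons that contraction arguments can reach. We study the Stackelberg mean field game of Liu and Dayanıklı, in which a government with a budget sets distancing guidelines and vaccination rates for a strategic population. They proved that its forward-backward ordinary differential equation (FBODE) system is well posed on short horizons. We treat every finite horizon, letting the government select among the population's equilibria and use relaxed (rapidly alternating) policies. An optimal relaxed policy always exists. For almost every transmission rate, its cost equals the infimum over ordinary policies, and it solves the FBODE system with the control constraints included. No rate is excluded when immunity is permanent and the infection cost is at most one. For generic time-dependent recommended levels there is exactly one optimal ordinary policy. For constant recommended levels, an optimal ordinary policy can fail to exist on an open set of parameters, and it can fail to be unique.

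## I. Introduction

A government facing an epidemic can issue guidelines, but individuals decide how closely to follow them. Mean field games (MFGs) describe this response. Elie, Hubert and Turinici [2] proved the existence of equilibria for contact rate control in an SIR model, and Olson and Reluga [3] proved uniqueness in an SI distancing game.

Adding an optimizing principal gives a Stackelberg MFG [4], [5]. Epidemic versions appear in [6] and, with computed optimal policies, in [7]. Multiple follower equilibria are treated in discrete time in [8], and a relaxed solution for an informed leader is constructed in [9].

The closest work is that of Liu and Dayanıklı [1], whose model we use. They derive an FBODE system as a necessary condition for a Stackelberg mean field equilibrium (SMFE). Their main result [1, Theorem III.3] states that this system has a unique solution when the horizon $T$ is small. It does not assert that an SMFE exists, and it does not treat active control constraints. Their experiments use $T=70$. We know of no solvability result for this system on general horizons.

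We make three contributions, each valid for every $T>0$. When a policy induces several equilibria, the principal selects the one she prefers.

1. A relaxed SMFE exists. For almost every transmission rate, relaxation does not lower the optimal cost and every relaxed SMFE solves the constrained FBODE system. This holds for *every* rate if immunity is permanent and the infection cost is at most one, which covers the experiments of [1] (Theorem III.2).
2. For generic time-dependent recommended levels, exactly one ordinary policy is optimal (Theorem III.7).
3. With constant recommended levels, there may be no ordinary SMFE, or there may be two. Both happen even when every policy induces a unique equilibrium (Theorems IV.1 and IV.2). So the first result cannot dispense with relaxation or include uniqueness.

We follow [1] and [10] in treating the agents' value function as a state of the principal. Several other tools are classical:

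- relaxed controls [11];
- the link between relaxation gaps and abnormal multipliers [12], [13];
- calmness, and its validity at almost every level of a monotone value function [14], [15];
- Stechkin's Baire category argument [16], [17];
- the second-derivative test on singular arcs [18].

The new ingredients are specific to the model. An approximate equilibrium can be made exact by slightly raising the transmission rate (Lemma III.3), and a differential inequality excludes abnormal multipliers (Lemma III.4).

Section II gives the model, Section III the main results, Section IV the counterexamples, and Section V some open questions. The Appendix contains a penalization argument.

## II. Model Formulation

### A. Minor Agent's Game

Write $S$, $I$ and $R=1-S-I$ for the susceptible, infected and recovered densities. Throughout, $S_0,I_0>0$. A *policy* is a measurable map
$$\theta=(a,b,l,v):[0,T]\to U:=[0,1]^3\times[0,V].$$
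Here $a,b,l$ are the guidelines $\lambda^{\mathsf S},\lambda^{\mathsf I},\lambda^{\mathsf R}$ of [1], and $v$ is the vaccination rate. The set of policies is $\Theta$.

Each agent chooses a socialization level in $[0,1]$. She pays its squared distance from the guideline for her state, plus $c>0$ per unit time while infected. A susceptible agent with level $\alpha$ is infected at rate $\beta\alpha Z$, where $Z$ is the total socialization of the infected population. She is vaccinated at rate $v$. Recovery occurs at rate $\gamma>0$, and immunity wanes at rate $\eta\ge0$.

Infected and recovered agents follow their guidelines, so $Z=bI$. In terms of the agents' value function, put $x=u^{\mathsf S}-u^{\mathsf R}$, $y=u^{\mathsf I}-u^{\mathsf R}$ and $w=y-x$. Define
$$d=\tfrac12\beta bIw,\qquad \alpha=(a-d)_+,\qquad F=\beta bIS\alpha,\qquad h=a^2-\alpha^2 .$$
For $w\ge0$, the function $\alpha'\mapsto 2d\alpha'+(a-\alpha')^2$ has the unique minimizer $\alpha$ on $[0,1]$, and its minimum is $h$. By dynamic programming and Proposition II.1(i) below, the mean field Nash equilibria are described by
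$$\dot S=-F-vS+\eta R,\qquad \dot I=F-\gamma I,\tag{1}$$
$$\dot x=-h+(v+\eta)x,\qquad \dot y=\gamma y+\eta x-c,\qquad x_T=y_T=0.\tag{2}$$
This is the system of [1, Proposition II.2] with the constraint $\alpha\ge0$ retained. From now on $p=(S,I)$ and $u=(x,y)$, and $f,g$ denote the right-hand sides of (1), (2).

A *relaxed policy* is a measurable family $\nu=(\nu_t)$ of probability measures on $U$. Under it, all right-hand sides and running costs are averaged against $\nu_t$. Policies in $\Theta$, which we call *ordinary*, correspond to Dirac masses. An *equilibrium* is a triple $(\nu,p,u)$ that solves (1)–(2).

Give the set $\mathcal R$ of relaxed policies the weakest topology that makes $\iint\omega\,d\nu_t\,dt$ continuous for every bounded $\omega(t,\theta)$ that is measurable in $t$ and continuous in $\theta$. We use the following standard facts [11]. The space $\mathcal R$ is compact and metrizable, and $\Theta$ is dense in it. Solutions of controlled ODEs that are locally Lipschitz in the state depend continuously, in the uniform norm, on $\nu$ and on the data.

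**Proposition II.1.**

1. *For any $\nu\in\mathcal R$ and continuous $I:[0,T]\to[0,1]$, system (2) has a unique solution, and $0\le x<y\le c(T-t)$ on $[0,T)$.*
2. *Every $\nu\in\mathcal R$ has an equilibrium. The set of equilibria is compact, also jointly with $\beta$ in a compact interval.*
3. *There is $c_*\in(0,1]$, depending only on an upper bound for $\beta,\gamma,\eta,V,T$, such that each $\nu$ has only one equilibrium when $cT\le c_*$.*

*Proof.* (i) First replace $w$ by $w_+$ in $h$, so that $0\le h\le\beta w_+$. Then $x\ge0$, and hence $\gamma y-c\le-ce^{-\gamma T}$. Therefore
$$\dot w=\gamma y-c+h-vx\le-ce^{-\gamma T}+\beta w_+ .$$
If $w_t\le0$ for some $t<T$, this forces $w_T<0$, which is false. So $w>0$ on $[0,T)$, and the replacement has no effect. Finally, $\dot y\ge-c$.

(ii) Given $I$, solve (2). Then solve (1) as a linear system, with the infection rate $\beta bI\alpha$ frozen. This defines a continuous map of $C([0,T];[0,1])$ into an equi-Lipschitz subset of itself, and Schauder's theorem applies. Compactness follows from that of $\mathcal R$ and the Arzelà–Ascoli theorem.

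(iii) For two equilibria, Grönwall's inequality in (1) gives $\|\Delta p\|_\infty\le C\|\Delta u\|_\infty$. Since $|\partial_Ih|\le\beta cT$, the same inequality in (2) gives $\|\Delta u\|_\infty\le C\,cT\|\Delta p\|_\infty$. ∎

We call the condition $cT\le c_*$ *weak coupling*. The constant $c_*$ is reduced once more in Lemma III.4.

### B. Stackelberg Mean Field Game with Relaxed Policies

The principal spends at rate
$$m=m^{\mathsf S}(1-a)S+m^{\mathsf I}(1-b)I+m^{\mathsf R}(1-l)R+m^vvS,$$
so her budget satisfies $\dot B=-m$, with $B_0>0$. Her cost is
$$J=\int_0^T\Big(K^pI^2+\tfrac12|\theta-\bar\theta|_K^2\Big)dt+K^b\min\{0,B_T\}^2 .$$
Here $|\theta|_K^2=K^{\mathsf S}a^2+K^{\mathsf I}b^2+K^{\mathsf R}l^2+K^vv^2$, and all weights are positive. The recommended levels $\bar\theta=(\bar a,\bar b,\bar l,\bar v)$ are constant in [1]. We allow any bounded measurable function of time.

**Definition II.2.** An *SMFE* minimizes $J$ among equilibria with an ordinary policy. A *relaxed SMFE* minimizes $J$ among all equilibria. The two infima are denoted by $W_o(\beta)$ and $W(\beta)$.

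When each policy has a unique equilibrium, this is the SMFE of [1]. Clearly $W\le W_o$. Equality is not automatic, because approximating a relaxed policy disturbs the condition $u_T=0$.

## III. Main Theoretical Results

Let $\mu=2K^b\max\{0,-B_T\}$. For $\zeta\in\{0,1\}$ and adjoint variables $\varphi=(\varphi^{\mathsf S},\varphi^{\mathsf I})$ and $\psi=(\psi^{\mathsf S},\psi^{\mathsf I})$, set
$$H=\zeta\Big(K^pI^2+\tfrac12|\theta-\bar\theta|_K^2+\mu m\Big)+\varphi\cdot f+\psi\cdot g,\qquad D=\varphi^{\mathsf I}-\varphi^{\mathsf S}.$$
The only nonsmooth expression in $H$ is $\alpha=(a-d)_+$. For $\sigma\in[0,1]$, let $\partial^\sigma$ denote differentiation by the chain rule with $\partial\alpha=\sigma\,\partial(a-d)$.

**Definition III.1.** An equilibrium $(\nu,p,u)$ *solves the FBODE system* if the following holds with $\zeta=1$. There are Lipschitz functions $\varphi,\psi$ and a measurable family $\Pi_t$ of probability measures on $U\times[0,1]$, with first marginal $\nu_t$, such that
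$$\dot\varphi=-\int\partial_p^\sigma H\,d\Pi_t,\quad\varphi_T=0,\qquad\quad \dot\psi=-\int\partial^\sigma_uH\,d\Pi_t,\quad\psi_0=0,\tag{3}$$
and, for a.e. $t$ and $\Pi_t$-a.e. $(\theta,\sigma)$,
$$\alpha=\sigma(a-d),\qquad \theta\in\operatorname*{argmin}_UH,\qquad \partial^\sigma_\theta H\cdot(\theta'-\theta)\ge0\quad\forall\theta'\in U.\tag{4}$$
The equilibrium is *abnormal* if the same holds with $\zeta=0$ and $(\varphi,\psi)\not\equiv0$.

Suppose the policy is ordinary, lies in the interior of $U$, and has $a>d$. Then $\sigma=1$, and (1)–(4) are exactly equations (7)–(8) of [1]. In the notation used there, $\chi=-\mu$ and $\psi^{\mathsf R}=-\psi^{\mathsf S}-\psi^{\mathsf I}$, and our $\varphi^e$ is their $\varphi^e-\varphi^{\mathsf R}$.

**Theorem III.2.** *Let $T>0$ be arbitrary, and fix all parameters other than $\beta$.*

1. *A relaxed SMFE exists for every $\beta>0$.*
2. *$W_o(\beta)=W(\beta)$ for all but countably many $\beta$.*
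3. *For Lebesgue-almost every $\beta$, every relaxed SMFE and every SMFE solves the FBODE system. In particular, the system has a bounded continuous solution, with a possibly relaxed policy.*
4. *If $\eta=0$ and $c\le1$, the conclusions of (ii) and (iii) hold for every $\beta>0$. They also hold whenever the coupling is weak.*

The obstacle is that (1)–(2) may be degenerate on a long horizon, so that only abnormal multipliers exist. The first lemma shows that $W$ is monotone in $\beta$ up to a linear term. It will also bound the multipliers wherever $W$ has finite slope.

Call $(\nu,p,u)$ an *$\varepsilon$-equilibrium* if $p$ starts at $(S_0,I_0)$ and stays in the simplex, the differential equations in (1)–(2) hold a.e. up to an error of at most $\varepsilon$, and $|u_T|\le\varepsilon$.

**Lemma III.3.** *Fix a bound for $\|u\|_\infty$, and let $\beta,\beta'$ range over a compact interval of $(0,\infty)$. There are constants $C_1,C_2\ge1$ with the following property. Given an $\varepsilon$-equilibrium at $\beta$ with cost $J$, and given $\beta'\ge\beta+C_1\varepsilon$, there is an equilibrium at $\beta'$ with cost at most $J+C_2(\beta'-\beta)$. Its policy is ordinary if the given one is.*

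*Proof.* Let $u'$ solve (2) exactly with the given $\beta$, $\nu$ and $I$. Let $p'$ solve (1) with $F$ replaced by $\iota'_tS'$, where
$$\iota'_t=\int\beta bI_t\big(a-\tfrac12\beta bI_tw'_t\big)_+\,d\nu_t .$$
Grönwall's inequality, applied backward and then forward, gives $\|u'-u\|_\infty+\|p'-p\|_\infty\le C\varepsilon$. Also $I'\ge I_0e^{-\gamma T}$. Hence, for $C_1$ large, the ratio $\vartheta_t=\beta I_t/(\beta'I'_t)$ satisfies
$$1-C(\beta'-\beta)\le\vartheta_t\le1 .$$

Let $\nu'_t$ be the image of $\nu_t$ under $b\mapsto b'=\vartheta_tb$. It is supported in $U$, and $\beta'b'I'=\beta bI$. The transmission rate and the guideline $b$ enter (1)–(2) only through this product. So $(\nu',p',u')$ is an equilibrium at $\beta'$. The cost bound follows because $J$ is Lipschitz in $p$ and $b$. ∎

**Lemma III.4.**

1. *If $\eta=0$ and $c\le1$, no equilibrium is abnormal.*
2. *Under weak coupling, with $c_*$ small enough, no equilibrium is abnormal. Moreover, solutions of the FBODE system satisfy*
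$$\|\varphi\|_\infty+\|\psi\|_\infty\le CT\big(K^p+\mu(m^{\mathsf S}+m^{\mathsf I}+m^{\mathsf R}+m^v)\big),\tag{5}$$
*where $C$ depends only on an upper bound for $\beta,\gamma,\eta,V,T$.*

*Proof.* (ii) The second equation in (3) gives $\|\psi\|_\infty\le CT\|\varphi\|_\infty$. In the first, $\psi$ appears only through $\psi^{\mathsf S}\partial_Ih$, and $|\partial_Ih|\le\beta cT$. For small $cT$, Grönwall's inequality therefore gives (5) with an extra factor $\zeta$ on the right.

(i) Suppose (3)–(4) hold with $\zeta=0$. In this proof write $\psi$ for $\psi^{\mathsf S}$, and put
$$A=-\varphi^{\mathsf I},\quad P=-\varphi^{\mathsf S},\quad\delta=A-P,\quad\iota=\beta bI\alpha,\quad G=\delta F+\psi h .$$
Then
$$H=-G+v(SP+\psi x)+\gamma IA+\psi^{\mathsf I}(\gamma y-c).$$
So $(a,b)$ maximizes $G$. Denote the maximum by $N$, a Lipschitz function of time.

Let $\kappa=b\,\partial_b^\sigma G$. Taking $b'=0$ in (4) shows that $\kappa\ge0$. The formulas for $F$ and $h$ give
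$$\kappa=I\,\partial^\sigma_IG=\delta F+w\,\partial^\sigma_wG,\qquad \partial^\sigma_wG=\psi\iota-\tfrac12\sigma\delta\beta^2b^2I^2S.\tag{6}$$
With right-hand sides averaged against $\Pi_t$, the adjoint equations read
$$\dot A=\gamma A-\kappa/I,\qquad\dot P=(v+\iota)P-\iota A,\qquad\dot\psi=-\partial_w^\sigma G-v\psi .\tag{7}$$
Since $A_T=P_T=0$, we get $A\ge0$ and then $P\ge0$.

System (7) is linear and homogeneous in $(A,P,\psi)$. If $\psi_T=0$, all three vanish. Then $\dot\psi^{\mathsf I}=-\gamma\psi^{\mathsf I}$, so $\psi^{\mathsf I}$ vanishes too. Assume therefore that $\psi_T\ne0$. Since $\psi_0=0$, the function $\psi$ has a last zero $t_0<T$. We work on $(t_0,T)$.

*Case $\psi_T<0$.* The choice $b=0$ gives $G=0$, so maximizers satisfy $|\psi|h\le\delta F$. As $\iota w\le h$, (6) yields $\kappa\le C|\delta|$. By (7) and Grönwall's inequality, $A=P=0$. Then $\dot\psi=-(\iota+v)\psi$, which contradicts $\psi_{t_0}=0$.

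*Case $\psi_T>0$.* Taking $b=1$ and a small $a>0$ shows that $N>0$. Since $h=0$ implies $F=0$, maximizers have $h>0$. Hence $x>0$. The coefficient of $v$ in $H$ is then positive, so $v=0$. We claim that
$$\dot\psi\le\frac2w\,(N-\psi)_+ .\tag{8}$$

If $\delta\le0$, then $\dot\psi\le0$ by (6)–(7). In this case we also have $N\le\psi$.

If $\delta>0$, then $G$ is strictly increasing in $a$ for $b>0$, so $a=1$. With $\rho=\delta S/(\psi w)$ we have
$$G/\psi=1-\alpha^2+2\rho\alpha(1-\alpha).$$
The maximizer is unique, and it has $\alpha=\max\{\rho/(1+2\rho),\,1-\beta Iw/2\}>0$ and $d=1-\alpha$. Thus
$$\dot\psi=\frac{2\psi d}{w}(\rho d-\alpha),\qquad N-\psi=\psi\alpha(2\rho d-\alpha).$$
When $\rho d\le\alpha$, (8) is clear. Otherwise $N-\psi\ge\psi\alpha\rho d$, while $\rho\le\alpha(1+2\rho)$ gives $\rho d-\alpha\le\alpha\rho$. This proves (8).

Where $N>\psi$ we have $\delta>0$, and $G$ is smooth near its maximizer. The envelope theorem and (6)–(7) give, almost everywhere on this set,
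$$\begin{aligned}\dot N&=\dot\delta F+\dot\psi h+\delta F\,\dot S/S+\kappa\,\dot I/I+\dot w\,\partial_wG\\&=\gamma AF-\gamma\kappa+(c-\gamma y)\dot\psi\\&=\gamma PF+(c-\gamma x)\dot\psi .\end{aligned}$$
The proof of Proposition II.1 showed that $0\le\gamma x\le\gamma y<c$. Since $c\le1$, we have $0\le1-c+\gamma x\le1$. By (8),
$$\frac{d}{dt}(N-\psi)\ge-\frac2w(N-\psi)\qquad\text{where }N>\psi .$$
As $w>0$ on $[0,T)$, a positive value of $N-\psi$ cannot return to zero before $T$. But $N_T=0<\psi_T$. Hence $N\le\psi$ throughout, and (8) gives $\psi_{t_0}\ge\psi_T>0$, a contradiction. ∎

The next lemma is proved in the Appendix, by smoothing $\alpha$ and penalizing $u_T$.

**Lemma III.5.** *Fix a relaxed SMFE at $\beta$. Let either $\beta_n=\beta$ for all $n$, or $\beta_n=\beta-n^{-3/4}$. For large $n$ there are triples $(\nu^n,p^n,u^n)$, with $u^n$ uniformly bounded, $u^n_T\to0$ and costs $J_n\to W(\beta)$, such that:*

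- *(a) each is an $\varepsilon_n$-equilibrium at $\beta_n$, where $\varepsilon_n=|u_T^n|+Cn^{-2}$;*
- *(b) if $\beta_n=\beta$, then $J_n+n|u^n_T|^2\le W(\beta)+Cn^{-2}$;*
- *(c) if $n|u^n_T|$ is bounded, the given relaxed SMFE solves the FBODE system, and otherwise it is abnormal.*

*Proof of Theorem III.2.* (i) The cost $J$ is continuous on the nonempty compact set of equilibria.

(ii) By Lemma III.3 with $\varepsilon=0$, the function $W(\beta)-C_2\beta$ is nonincreasing on the compact interval considered. So $W$ has at most countably many discontinuities and is differentiable almost everywhere.

Take a relaxed SMFE at $\beta'$ and approximate its policy by ordinary ones. Solve (1)–(2) forward from the same $(p_0,u_0)$. This gives ordinary $\varepsilon$-equilibria with $\varepsilon\to0$ and costs tending to $W(\beta')$. Lemma III.3 then yields
$$W_o(\beta)\le W(\beta')+C_2(\beta-\beta')\qquad\text{for }\beta'<\beta.\tag{9}$$
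Thus $W(\beta)\le W_o(\beta)\le W(\beta-)$, which proves (ii).

(iii) For almost every $\beta$ there is $L\ge0$ such that
$$W(\beta')\ge W(\beta)-L(\beta'-\beta)\qquad\text{for }\beta'>\beta\text{ near }\beta.\tag{10}$$
Fix any $\beta$ satisfying (10), and apply Lemma III.5 with $\beta_n=\beta$. Lemma III.3 with $\beta'=\beta+C_1\varepsilon_n$, together with (10), gives $J_n\ge W(\beta)-C\varepsilon_n$. By (b),
$$n|u_T^n|^2\le C|u^n_T|+Cn^{-2}.$$
So $n|u^n_T|$ is bounded, and (c) applies. Outside the countable set in (ii), every SMFE is also a relaxed SMFE.

(iv) Apply Lemma III.5 with $\beta_n=\beta-n^{-3/4}$. By Lemma III.4 and (c), $n|u^n_T|$ is bounded and the relaxed SMFE solves the system. In particular $\varepsilon_n=O(1/n)$. So for large $n$, Lemma III.3 applies with target rate $\beta-\frac12n^{-3/4}$. It gives $W(\beta-)\le\lim J_n=W(\beta)$, and hence $W_o(\beta)=W(\beta)$. ∎

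We next ask when the optimal policy is ordinary. Put $k=\beta Iw$ and $q=\beta ISD$.

**Lemma III.6.** *Let $\zeta=1$, and suppose that at some time*
$$(K^{\mathsf S}+2|\psi^{\mathsf S}|)\,k/2<K^{\mathsf S}\bar a+\mu m^{\mathsf S}S.\tag{11}$$
*Then every minimizer of $H$ has $(a,b)$ in $Q=\{(a,b)\in[0,1]^2:a\ge kb/2\}$. On $Q$, the function $H$ is quadratic with Hessian*
$$M=\begin{pmatrix}K^{\mathsf S}&q-k\psi^{\mathsf S}\\ q-k\psi^{\mathsf S}&K^{\mathsf I}-qk+\frac12k^2\psi^{\mathsf S}\end{pmatrix}.$$
*If also $\det M>0$, the minimizer is unique.*

*Proof.* For $a<kb/2$, (11) gives $\partial_aH=K^{\mathsf S}(a-\bar a)-\mu m^{\mathsf S}S-2\psi^{\mathsf S}a<0$. On $Q$ we have $DF=qb(a-kb/2)$ and $h=kab-k^2b^2/4$, which gives $M$. The variables $l$ and $v$ enter through separate strictly convex terms. ∎

The matrix $M$ is that of [1, Lemma III.2]. For constant $\bar a>0$ and small $T$, (5) gives $k,q,\psi=O(T)$, so every relaxed SMFE is ordinary. Theorem III.2 therefore recovers the short-time existence result of [1], now with constraints, and shows that an SMFE exists in that regime. On general horizons we have the following result.

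**Theorem III.7.** *Let $T>0$ be arbitrary, and fix all parameters other than $\beta$ and $\bar\theta$. Let $\bar\theta$ range over $\Theta$ with the $L^\infty$ norm.*

1. *For every $\beta$, there is a dense $G_\delta$ set of $\bar\theta$ for which an SMFE exists and its policy is unique. If $\eta=0$ and $c\le1$, it solves the FBODE system.*
2. *For any $\eta$ and $c$, there is a dense set of pairs $(\beta,\bar\theta)$ for which an SMFE exists, has a unique policy, and solves the FBODE system.*

*Proof.* For $\theta\in\Theta$, let $\Gamma(\beta,\theta)$ be the minimum of $K^p\int I^2dt+K^b\min\{0,B_T\}^2$ over its equilibria. The function $\Gamma$ is bounded. By Proposition II.1(ii), it is lower semicontinuous for convergence in $\mathbb R\times L^2$.

Let $\mathcal B\subset(0,\infty)$ be a compact interval, possibly a point, and let $L_0>0$. For $z=(\beta,\theta)$ put $\|z\|^2=L_0\beta^2+\int|\theta|_K^2dt$. For $z,\bar z\in\mathcal B\times\Theta$, let
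$$j_{\bar z}(z)=\Gamma(z)+\tfrac12\|z-\bar z\|^2 .$$
Let $O_n$ consist of those $\bar z$ for which, for some $\epsilon>0$, the set $\{j_{\bar z}\le\inf j_{\bar z}+\epsilon\}$ has $\|\cdot\|$-diameter at most $1/n$. The set $O_n$ is open, because $j_{\bar z}(z)$ is Lipschitz in $\bar z$ uniformly in $z$.

To see that $O_n$ is dense, fix $\bar z$ and $\tau\in(0,1)$. Let $z_1$ minimize $\Gamma+\frac{1-\tau}2\|\cdot-\bar z\|^2$ up to $\epsilon$. Put $\bar z'=(1-\tau)\bar z+\tau z_1$, which is within $C\tau$ of $\bar z$ in the uniform norm. Then
$$j_{\bar z'}(z)=\Gamma(z)+\tfrac{1-\tau}2\|z-\bar z\|^2+\tfrac\tau2\|z-z_1\|^2+\text{const}.$$
Every $\epsilon$-minimizer of $j_{\bar z'}$ therefore satisfies $\tau\|z-z_1\|^2\le4\epsilon$. So $\bar z'\in O_n$ when $\epsilon$ is small.

By Baire's theorem, $\bigcap_n O_n$ is a dense $G_\delta$. For $\bar z$ in this set, all minimizing sequences are Cauchy, so $j_{\bar z}$ has a unique minimizer. Taking $\mathcal B$ to be a point and using Theorem III.2(iv) proves (i).

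For (ii), fix a target pair whose rate is interior to $\mathcal B$. Take $L_0$ large and choose $\bar z=(\bar\beta,\bar\theta)\in\bigcap_n O_n$ near the target. The minimizer $(\beta^*,\theta^*)$ satisfies $L_0(\beta^*-\bar\beta)^2\le2\sup\Gamma$. So $(\beta^*,\bar\theta)$ is near the target, and $\theta^*$ is its unique optimal ordinary policy.

Minimality in $\beta$ gives $W_o(\beta)\ge W_o(\beta^*)-L|\beta-\beta^*|$ on $\mathcal B$, for some $L$. Letting $\beta\downarrow\beta'$ in (9), we obtain
$$W(\beta')\ge W_o(\beta^*)-L|\beta'-\beta^*|\qquad\text{for }\beta'\text{ near }\beta^*.$$
Thus $W(\beta^*)=W_o(\beta^*)$ and (10) holds at $\beta^*$. The proof of Theorem III.2(iii) now applies. ∎

## IV. Counterexamples

In this section the recommended levels are constant, as in [1]. Replacing $t$ by $t/T$ and $u$ by $u/T$ turns the model into one with horizon $1$ and rescaled parameters. We may therefore take $T=1$.

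### A. An Ordinary SMFE May Not Exist

**Theorem IV.1.** *For every $T>0$ there is a nonempty open set of parameters on which every policy has a unique equilibrium and no SMFE exists.*

*Proof.* Consider the parameters
$$\begin{gathered}T=\gamma=1,\quad\eta=0,\quad(S_0,I_0)=(\tfrac45,\tfrac15),\quad B_0=\tfrac23,\quad K^p=K^b=\bar a=\bar b=\bar l=\tfrac12,\\ m^{\mathsf S}=K^{\mathsf R}=K^v=1,\quad m^v=2,\quad K^{\mathsf S}=\varepsilon^2,\quad K^{\mathsf I}=1/\varepsilon,\\ c=m^{\mathsf I}=m^{\mathsf R}=\bar v=\varepsilon,\quad V=2\varepsilon,\quad\beta=2\tilde\beta .\end{gathered}$$
The constant $\tilde\beta$ is fixed in Step 2, independently of $\varepsilon$. For small $\varepsilon$ the coupling is weak, so equilibria are unique. We show that, for small $\varepsilon$, no parameter vector within $\varepsilon^3$ of this one has an SMFE. Suppose instead that SMFEs $\theta^n$ exist along a sequence with $\varepsilon\to0$.

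**Step 1. The limit problem.** By Theorem III.2(iv), each $\theta^n$ solves the FBODE system. By (5), the paths $X^n=(p^n,u^n,\varphi^n,\psi^n)$ are bounded and equi-Lipschitz. Along a subsequence, $X^n\to X=(p,0,\varphi,\psi)$ uniformly and $a^n\to a$ weakly-$*$. Minimization of $H$ forces $b^n\to\frac12$ uniformly. Hence
$$\dot S=-\tilde\beta aIS,\qquad\dot I=\tilde\beta aIS-I .$$
Comparison with the policies $(a',\bar b,\bar l,0)$ shows that $a$ minimizes
$$J^0=\tfrac12\int_0^1I^2dt+\tfrac12\mu^2,\qquad\text{where }\mu=\Big(\int_0^1(1-a)S\,dt-\tfrac23\Big)_+ .$$

Put $\Sigma=\tilde\beta ID-\mu$ and $Y=\varphi^{\mathsf S}+\mu-I$. Passing to the limit in (4) gives $a=0$ where $\Sigma>0$, and $a=1$ where $\Sigma<0$. The limit of (3) is
$$-\dot\varphi^{\mathsf S}=\mu+a\Sigma,\qquad-\dot\varphi^{\mathsf I}=I+\tilde\beta aSD-\varphi^{\mathsf I}.$$
Since $a\Sigma\le0$, we have $\varphi^{\mathsf S}\le\mu$. For any value of $a$, these equations imply
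$$\dot\Sigma=\tilde\beta I(Y+a\Sigma),\qquad\dot Y=I-\mu-a(\Sigma+\tilde\beta SI).\tag{12}$$

**Step 2. The limit has a singular arc.** For every control in the limit problem,
$$\int_0^1S\,dt=1-\int_0^1(2-t)I\,dt,\qquad 0\le\int_0^1aS\,dt=\frac{1+\log(5I_1)}{\tilde\beta}\le\frac3{\tilde\beta}.$$
So $J^0$ differs by $O(1/\tilde\beta)$ from the strongly convex functional
$$\tfrac12\int_0^1I^2dt+\tfrac12\Big(\tfrac13-\int_0^1(2-t)I\,dt\Big)_+^2 .$$
Its minimizer in $L^2$ is $I^*=(2-t)/10$. The corresponding $S^*$ is at least $3/4$. For large $\tilde\beta$ this path is realized by the control $(1-t)/(10\tilde\beta I^*S^*)\in[0,1]$.

Hence $I\to I^*$ in $L^2$ and $\mu\to\frac1{10}$ as $\tilde\beta\to\infty$, uniformly over minimizers of $J^0$. Since $e^tI$ is nondecreasing, the convergence of $I$ and $S$ is uniform on $[\frac1{10},\frac12]$. Note that $\dot I^*+I^*>0$ there. We can therefore fix $\tilde\beta$ so large that every minimizer has these two properties:

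- $0<\mu<I<\tilde\beta SI$ on $[\frac1{10},\frac12]$;
- on each of $[\frac1{10},\frac15]$ and $[\frac25,\frac12]$, the control is neither a.e. $0$ nor a.e. $1$.

By the second property, $\Sigma$ has a zero in each of these two intervals. Consider a critical point of $\Sigma$ between the zeros. If $\Sigma>0$ there, (12) gives $\ddot\Sigma=\tilde\beta I(I-\mu)>0$. If $\Sigma<0$ there, it gives $\ddot\Sigma=\tilde\beta I(\varphi^{\mathsf S}-\tilde\beta SI)<0$. So $\Sigma$ has no positive maximum and no negative minimum between the zeros. We conclude that
$$\Sigma=Y=0\quad\text{on }\mathcal T=[\tfrac15,\tfrac25].$$

**Step 3. Only two modes are used on $\mathcal T$.** Let $n$ be large and $t\in\mathcal T$. Since $\partial_vH\to S(2\mu-\varphi^{\mathsf S})>0$, we have $v^n=0$. The values $b^n$ and $l^n$ are near $\frac12$. Condition (11) holds, and $\det M\to-(2\mu S)^2<0$. So no minimizer is interior to $Q$. Each lies on the edge $a=kb/2$ (mode $j=0$) or on the edge $a=1$ (mode $j=1$).

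Take the polynomial expression for $H$ on $Q$, restrict it to edge $j$, set $v=0$, and minimize over $b,l\in\mathbb R$. Call the result $H_j^n(X)$, with $\mu=\mu^n$ held fixed. It is a rational function of $X$. Because $K^{\mathsf I}\to\infty$, it converges with all derivatives, locally uniformly, to a polynomial $H_j$ in which $b=\frac12$.

For a.e. $t\in\mathcal T$, the derivative $\dot X^n$ is the Hamiltonian vector field of $H^n_j$, where $j$ is the mode of the ordinary policy $\theta^n_t$. For $j=1$ this is the envelope theorem. For $j=0$, the point $(a,b,l)$ is interior to $[0,1]^3$, so (4) gives $\partial^\sigma_aH=\partial_b^\sigma H=\partial_lH=0$. Replacing $\alpha$ by $\sigma(a-d)$ does not change $H$ on this edge. The chain rule then gives $\nabla H_0^n=\partial_X^\sigma H$.

**Step 4. Contradiction.** Let $\Delta_n(t)=(H^n_1-H_0^n)(X^n_t)$. The mode is $0$ where $\Delta_n>0$, and $1$ where $\Delta_n<0$.

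A function is constant along its own Hamiltonian field. Hence $H_1^n-H_0^n$ has the same derivative along both fields. So $\Delta_n$ is $C^{1,1}$, and $\ddot\Delta_n$ is a.e. the second derivative of $H_1^n-H_0^n$ along the field in use.

Both limit fields leave $\{u=0\}$ invariant. On that set they reduce to the equations of Step 1 with $a=j$, and $H_1-H_0=S\Sigma$. At points where $\Sigma=Y=0$, (12) shows that the second derivative of $S\Sigma$ along field $j$ is
$$\tilde\beta IS\,(I-\mu-j\tilde\beta SI).$$
Consequently $\Delta_n\to0$ uniformly on $\mathcal T$. Moreover, there is $\kappa_0>0$ such that, for large $n$, we have $\ddot\Delta_n\ge\kappa_0$ in mode $0$ and $\ddot\Delta_n\le-\kappa_0$ in mode $1$.

In particular, $\Delta_n$ does not vanish identically on any interval. Choose $t_*$ in the middle third of $\mathcal T$ with $\Delta_n(t_*)\neq0$. Move away from $t_*$ in a direction in which the derivative of $|\Delta_n|$ is nonnegative. The mode then never changes, and $|\Delta_n(t)|\ge\kappa_0(t-t_*)^2/2$ up to the endpoint of $\mathcal T$. This contradicts $\Delta_n\to0$. ∎

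### B. An Ordinary SMFE May Not Be Unique

**Theorem IV.2.** *For every $T>0$ there are parameters for which every policy has a unique equilibrium and there are two SMFEs with different infection curves. Both solve the FBODE system (1)–(4) with ordinary policies.*

*Proof.* Take $T=\gamma=1$, $\eta=0$, $S_0=1-I_0$, and
$$K^{\mathsf S}=B_0=2,\quad\bar a=1,\quad\bar b=\bar l=\tfrac12,\quad K^{\mathsf I}=1/\varepsilon,\quad c=V=\bar v=\varepsilon,\quad K^p\in[1,6].$$
Set all other weights to $1$. For $\varepsilon\le1$ the budget is never exceeded, so $\mu=0$.

For fixed $I_0,\beta$ and small $\varepsilon$, the coupling is weak. By Theorem III.2(iv), (5) and Lemma III.6, every relaxed SMFE solves the FBODE system and is ordinary. Below, $o(1)$ refers to letting $\varepsilon\to0$, then $\beta\to\infty$, then $I_0\to0$, uniformly in $K^p$.

Put $E(t)=(1-e^{-2t})/2$, $E_1=E(1)\in(0.43,0.44)$ and $\mathcal I=\int_0^1I^2dt$. Under the policy $(1,\frac12,\frac12,0)$ we have $I_t\to e^{-t}$ for $t>0$, so its cost is $K^pE_1+o(1)$. The policy $(0,\frac12,\frac12,0)$ costs $1+o(1)$. Hence
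$$W\le\min\{K^pE_1,1\}+o(1).\tag{13}$$

Consider any SMFE. It has $b=\frac12+o(1)$ and $\alpha=a+o(1)$ uniformly. Let $\tau$ be the first time at which $S\le1/\beta$, with $\tau=1$ if there is none. Since $I\ge I_0/e$, equation (1) gives $\int_0^\tau b\alpha\,dt\le e\log\beta/(\beta I_0)$. Thus $\int_0^\tau a\,dt=o(1)$, and
$$W\ge\tau+K^p\mathcal I-o(1).$$

Suppose $\tau\le0.55$, and put $\xi=\int_0^\tau I\,dt$. Then $I_\tau=1-\xi-o(1)$, and $I_t\ge I_\tau e^{-(t-\tau)}$ for $t\ge\tau$. By the Cauchy–Schwarz inequality,
$$\mathcal I\ge\frac{\xi^2}{0.55}+(1-\xi)^2E(0.45)-o(1)\ge\frac{E(0.45)}{1+0.55\,E(0.45)}-o(1).$$
The last fraction exceeds $\frac14$, so $\mathcal I>E_1/2$. We have shown that
$$\mathcal I\le E_1/2\quad\Longrightarrow\quad W\ge0.55+K^p\mathcal I-o(1).\tag{14}$$

Fix $I_0,\beta,\varepsilon$ so that all errors are below $0.01$. Then three facts follow.

- No SMFE has $\mathcal I=E_1/2$. This follows from (13) and (14), because $\min\{K^pE_1,1\}\le\frac12+\frac12K^pE_1$.
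- For $K^p=1$, every SMFE has $\mathcal I>E_1/2$, again by (13) and (14).
- For $K^p=6$, every SMFE has $\mathcal I<E_1/2$, since otherwise $W\ge3E_1>1.29$.

Consider the set of $K^p\in[1,6]$ that admit an SMFE with $\mathcal I\ge E_1/2$, and the set that admit one with $\mathcal I\le E_1/2$. Both are closed, by compactness of the set of equilibria. They are nonempty and cover $[1,6]$, so they intersect. At a common point, the first fact shows that the two SMFEs have different values of $\mathcal I$. ∎

## V. Conclusions and Future Directions

The existence result and the necessary conditions of [1] extend to every horizon, for almost every transmission rate, once constraints and relaxed policies are included. With permanent immunity and $c\le1$ they extend to every rate. An optimal ordinary policy exists and is unique for generic time-dependent recommendations, while both properties can fail for constant ones.

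Two questions remain. We do not know whether exceptional transmission rates actually occur when $\eta>0$ or $c>1$. At such a rate, Lemma III.5 shows only that a relaxed SMFE solves the system or is abnormal. We have also not treated a principal who must guard against the worst equilibrium of the agents.

## Appendix: Proof of Lemma III.5

Let $(\nu^*,p^*,u^*)$ be the given relaxed SMFE.

**Step 1. The penalized problem.** In $F$ and $h$, replace $\beta$ by $\beta_n$ and $\alpha$ by $\alpha_n(a-d)$, where
$$\alpha_n(s)=\tfrac12\big(s+\sqrt{s^2+n^{-4}}\big).$$
We have $0\le\alpha_n'\le1$ and $0\le\alpha_n(s)-s_+\le n^{-2}$. Also $0\le s_+-s\,\alpha_n'(s)\le n^{-2}$.

For $(\nu,z)\in\mathcal R\times\mathbb R^2$, solve the modified equations forward with $u_0=z$. By continuous dependence, there is a compact neighborhood $\mathcal N$ of $(\nu^*,u_0^*)$ on which, for large $n$, the solutions exist on $[0,T]$ and are uniformly bounded. The density $p$ stays in the simplex.

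Choose smooth functions $\omega_j$ on $[0,T]\times U$, each of $C^1$ norm at most $1$, whose span is dense in the continuous functions. Put
$$\Lambda(\nu,z)=|z-u_0^*|^2+\sum_{j\ge1}2^{-j}\Big(\iint\omega_j\,d(\nu_t-\nu_t^*)\,dt\Big)^2 .$$
This function is continuous and vanishes only at $(\nu^*,u^*_0)$. Let $(\nu^n,z_n)$ minimize $J+n|u_T|^2+\Lambda$ on $\mathcal N$, with trajectory $(p^n,u^n)$ and cost $J_n$. Property (a) is immediate.

**Step 2. Convergence.** Put $e_n=\beta-\beta_n+n^{-2}$. Testing with $(\nu^*,u_0^*)$ gives
$$J_n+n|u_T^n|^2+\Lambda(\nu^n,z_n)\le W(\beta)+Ce_n+Cne_n^2 .$$
This proves (b). For both choices of $\beta_n$, the right side tends to $W(\beta)$. So $u^n_T\to0$, and every limit point is an equilibrium at $\beta$ with $J+\Lambda\le W(\beta)$. This forces $\Lambda=0$. Hence $(\nu^n,z_n)\to(\nu^*,u_0^*)$ and $J_n\to W(\beta)$. In particular, the minimizers are interior to $\mathcal N$ for large $n$.

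**Step 3. First variations.** Let $H_n$ be the smoothed Hamiltonian with $\zeta=1$, with $\mu$ computed from the $n$th trajectory. Let $(\varphi^n,\psi^n)$ solve its linear adjoint equations backward from
$$\varphi^n_T=0,\qquad\psi^n_T=2nu_T^n .$$
Varying $z$ gives $\psi_0^n=-2(z_n-u^*_0)\to0$. Differentiating along $\nu^n+\tau(\nu-\nu^n)$ at $\tau=0^+$ gives
$$\iint(H_n+\Omega_n)\,d(\nu_t-\nu_t^n)\,dt\ge0\qquad\text{for all }\nu\in\mathcal R,$$
where
$$\Omega_n=\sum_j2^{1-j}\Big(\iint\omega_j\,d(\nu^n_t-\nu^*_t)\,dt\Big)\omega_j\longrightarrow0\quad\text{in }C^1 .$$
Thus, for a.e. $t$, the measure $\nu^n_t$ is concentrated on minimizers of $H_n+\Omega_n$ over $U$. At such points,
$$\partial_\theta(H_n+\Omega_n)\cdot(\theta'-\theta)\ge0\qquad\text{for all }\theta'\in U .$$

**Step 4. Passage to the limit.** Let $\Pi^n_t$ be the image of $\nu_t^n$ under $\theta\mapsto(\theta,\alpha_n'(a-d))$. If $n|u_T^n|$ is bounded, set $\varrho_n=1$ and $\zeta=1$. Otherwise pass to a subsequence on which $\varrho_n:=|\psi^n_T|\to\infty$, and set $\zeta=0$.

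In both cases the functions $(\varphi^n,\psi^n)/\varrho_n$ are bounded and equi-Lipschitz. Along a subsequence they converge uniformly to some $(\varphi,\psi)$, and $\Pi^n\to\Pi$ as relaxed controls on $U\times[0,1]$. The first marginal of $\Pi$ is $\nu^*$. If $\zeta=0$, then $|\psi_T|=1$.

After division by $\varrho_n$, the integrands in the adjoint equations converge uniformly in $(t,\theta,\sigma)$. This gives (3).

For (4), consider the following function along the limit trajectory:
$$\big[\alpha-\sigma(a-d)\big]+\big[H-\min_UH\big]+\max_{\theta'\in U}\partial^\sigma_\theta H\cdot(\theta-\theta').$$
Each of its three terms is nonnegative. It is bounded, measurable in $t$, and continuous in $(\theta,\sigma)$. By Steps 1 and 3, it tends to zero uniformly on the supports of the measures $\Pi^n_t$, for $t$ outside a null set. Its integral against $\Pi_t\,dt$ is therefore zero, which is (4). This proves (c). ∎
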